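# Online Scaling of NFV Service Chains without Regularization or Dependent Rounding

Claude

*Autonomous unpublished manuscript*

*Abstract*—A provider of virtual network functions (VNFs) must decide in each time slot where to run them and how to route its flows, without knowing future traffic. For $M$ VNF types and $I$ datacenters, the main theorem of Jia, Wu, Li, Le and Liu asserts the competitive ratio $[\log(1+MI/\epsilon)+2](2+\phi_1+\phi_2+\phi_3)$. Here $\phi_1,\phi_2,\phi_3$ compare deployment, transfer and delay prices with running prices. We give a short elementary proof that a different, deterministic online algorithm achieves the smaller ratio $2+2\phi_1+\phi_2+\phi_3$ on every instance. It runs in polynomial time under an explicit normalization of flow rates against delays, and otherwise solves at most $2^{MI}$ linear programs per slot. We also explain the two departures from the original statement. The original algorithm has an unbounded ratio with three datacenters and fixed $\phi_1,\phi_2,\phi_3$, so it has to be changed. Without the normalization, no deterministic polynomial-time algorithm meets the asserted ratio for fixed $\epsilon$, unless SAT can be decided in subexponential time.

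## I. INTRODUCTION

Network function virtualization (NFV) lets a provider run firewalls, proxies and similar functions on rented virtual machines. Each traffic flow visits a prescribed sequence of these functions, called its service chain. As traffic changes, the provider starts and stops instances in different datacenters. It pays for running them, deploying them, moving data and delaying flows.

Jia *et al.* [1] formulate this as an online mixed integer program. Their algorithm, COA, solves an entropy-regularized relaxation, clusters the datacenters, applies dependent rounding and reroutes the flows. Their main result [1, Theorem 7] asserts the competitive ratio

$$\Gamma=[\log(1+MI/\epsilon)+2]\,(2+\phi_1+\phi_2+\phi_3), \tag{1}$$

where $\epsilon>0$ is a constant and the price ratios $\phi_j$ are recalled in Sec. III. The analysis constructs a dual solution from KKT conditions and then follows four costs through the rounding.

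A ratio that already contains $\phi_1$ allows a more direct argument. An algorithm can afford to count every instance as newly deployed in every slot, and this separates the slots. The terms $\phi_2$ and $\phi_3$ can similarly pay for separating the functions in a chain. We obtain the following results.

*First*, we prove that a deterministic online algorithm has ratio $2+2\phi_1+\phi_2+\phi_3$ on every instance. This is below $\Gamma$ for every $\epsilon>0$. The proof uses three elementary cost estimates and one dynamic program. It needs no duality, no probability and no result of [1].

*Second*, the algorithm takes $O(MIK^2)$ arithmetic operations per slot for $K$ flows whenever an explicit parameter $\theta$ is at most 1. This parameter compares the median delay with the flow rates. Otherwise a slot may require $2^{MI}$ linear programs. A variant takes $O(MIK^2)$ operations per slot on every instance and has ratio $2+2\phi_1+\phi_2+\theta\phi_3$.

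*Third*, we identify the parts of the original statement that cannot be kept. The ratio (1) is false for COA itself, so we prove the guarantee with another algorithm. Moreover, achieving (1) in polynomial time for unrestricted $\theta$ would give an $O(\log I)$-approximation for set cover with $I$ sets. Neither fact is used to prove our ratio.

Sec. II credits earlier work and Sec. III fixes the model. Sec. IV treats one slot, and Sec. V proves the main theorem. Sec. VI gives the two negative results, and Sec. VII concludes.

## II. RELATED WORK

The model and the parameters $\phi_j$ are from [1], which builds on the regularization method of Buchbinder *et al.* [2] and the dependent rounding of Gandhi *et al.* [3]. All our statements about [1] refer to its arXiv version. Wang *et al.* [4] and Luo and Wu [5] study online VNF scaling within a datacenter.

Charging switching costs to operating costs is an established idea. The closest result is due to Lin *et al.* [6]. For continuous geographical load balancing, they obtain a ratio of one plus the largest switching price divided by the smallest unit operating price. M. Zhang *et al.* [7] compare this greedy guarantee with regularization. L. Zhang *et al.* [8] analyze the rule that ignores switching costs altogether.

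Our treatment of one slot also uses known tools. Replacing an integer number of facility copies by a fixed charge plus a linear charge, at a loss of a factor of two, comes from soft-capacitated facility location; see Jain and Vazirani [9] and Mahdian *et al.* [10]. Dynamic programming over consecutive blocks goes back to Wagner and Whitin [11], and Love [12] uses it for location on a line. Paul and Williamson [13] treat capacitated location with Monge costs, a class that includes the assignment prices arising here. Our contribution is to reduce the service chain problem to these tools within the bound (1).

## III. PROBLEM MODEL

### A. The NFV System

There are $M$ VNF types, $I$ datacenters, $K$ flows and $T$ slots. Write $[X]=\{1,\dots,X\}$. An instance of VNF $m$ in datacenter $i$ has capacity $b_{m,i}>0$, running price $c^{(t)}_{m,i}>0$ and deployment price $\delta_{m,i}\ge0$. Datacenter $i$ charges $d_i^{in},d_i^{out}\ge0$ per unit of incoming and outgoing traffic.

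Flow $k$ travels from $s_k$ to $z_k$ through a nonempty chain $p_k$ of distinct VNFs, starting with $m_{k,s}$ and ending with $m_{k,z}$. We write $m\to m'$ for consecutive VNFs of $p_k$. In slot $t$ the flow has rate $F_k^{(t)}\ge0$ and delay weight $a_k^{(t)}\ge0$. VNF $m$ multiplies its rate by $\beta_{k,m}>0$, which may exceed 1. The rates entering its VNFs are therefore

$$\hat F^{(t)}_{k,m_{k,s}}=F^{(t)}_k,\qquad \hat F^{(t)}_{k,m'}=\beta_{k,m}\hat F^{(t)}_{k,m}\quad(m\to m').$$

The delays $l_{u,v}\ge0$ between datacenters, sources and destinations are symmetric and vanish for $u=v$. They satisfy $|l_{u,v}-l_{v,u'}|\le\alpha l_{u,u'}$ for a given $\alpha>0$. Let $L$ be the largest delay and $R>0$ the median delay between datacenters.

The rates, delay weights and running prices of slot $t$ are revealed at its start. When $t$ is fixed, we omit the superscript. Sums over $k$ run over the flows with positive rate, and sums over $(k,m)$ also require $m\in p_k$.

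### B. Decision Variables

Let $y_{k,m,i}\ge0$ be the rate of flow $k$ entering VNF $m$ in datacenter $i$. For a hop $m\to m'$, let $x_{k,m,i,m',i'}\ge0$ be its rate from $i$ to $i'$. A *routing* is a pair $(x,y)$ such that

$$\sum_i y_{k,m,i}=\hat F_{k,m} \tag{2a}$$

for all $k$ and $m\in p_k$, and such that on every hop

$$\sum_{i'}x_{k,m,i,m',i'}=\beta_{k,m}y_{k,m,i},\qquad \sum_i x_{k,m,i,m',i'}=y_{k,m',i'}. \tag{2b}$$

A *feasible decision* consists of a routing and integer instance counts $q_{m,i}\ge0$ with

$$Y_{m,i}:=\sum_{k:\,m\in p_k} y_{k,m,i}\le b_{m,i}q_{m,i}. \tag{3}$$

### C. Cost Structure

With $q^{(0)}=0$, the running and deployment costs of a slot are

$$C_R=\sum_{m,i}c_{m,i}q_{m,i},\qquad C_D=\sum_{m,i}\delta_{m,i}\max\{0,q^{(t)}_{m,i}-q^{(t-1)}_{m,i}\}.$$

The transfer cost, in the form used in the proofs of [1], is a gross charge $G$ minus a rebate for hops that stay inside a datacenter:

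$$G(y)=\sum_{k,m,i}(d_i^{in}+\beta_{k,m}d_i^{out})\,y_{k,m,i},$$

$$C_T=G(y)-\sum_k\sum_{m\to m'}\sum_i(d_i^{in}+d_i^{out})\,x_{k,m,i,m',i}. \tag{4}$$

The delay cost is

$$C_E=\sum_k a_k\Bigg[\sum_i\frac{l_{s_k,i}\,y_{k,m_{k,s},i}}{\hat F_{k,m_{k,s}}}+\sum_{m\to m'}\sum_{i,i'}\frac{l_{i,i'}\,x_{k,m,i,m',i'}}{\hat F_{k,m'}}+\sum_i\frac{l_{i,z_k}\,y_{k,m_{k,z},i}}{\hat F_{k,m_{k,z}}}\Bigg]. \tag{5}$$

### D. The Offline Cost Minimization Problem

Let $P^*$ be the minimum of $\sum_t(C_R^{(t)}+C_D^{(t)}+C_T^{(t)}+C_E^{(t)})$ over all sequences of feasible decisions. This is problem (7) of [1]. An online algorithm has competitive ratio $r$ if its total cost is at most $rP^*$. The parameters in (1) are

$$\phi_1=\max_{t,m,i}\frac{\delta_{m,i}}{c^{(t)}_{m,i}},\qquad \phi_2=\max_{t,m,i}\frac{(d_i^{in}+d_i^{out})b_{m,i}}{c^{(t)}_{m,i}},\qquad \phi_3=\max_{t,k,m,i}\frac{\alpha L a_k^{(t)}b_{m,i}}{R\,c^{(t)}_{m,i}}.$$

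Our running time depends on one further parameter. With $0/0=0$, put

$$\theta^{(t)}=\frac{R\sum_k a_k(|p_k|+1)}{\alpha\sum_{k,m}a_k\hat F_{k,m}},\qquad \theta=\max_t\theta^{(t)}. \tag{6}$$

For example, $\theta\le1$ if every positive rate $\hat F^{(t)}_{k,m}$ is at least $2R/\alpha$.

The condition $\theta\le1$ is a normalization of the unit of delay. Multiplying all delays by $\lambda$ and dividing all delay weights by $\lambda$ changes no cost. It multiplies $\theta$ by $\lambda$ and divides $\phi_3$ by $\lambda$, leaving $\theta\phi_3$ unchanged.

## IV. THE ONE-SLOT ALGORITHM VIA FIXED CHARGES

**Fixed Charges.** Price each instance at $w_{m,i}=c_{m,i}+\delta_{m,i}$, as though it were newly deployed. For a routing, define

$$\Psi(y)=\sum_{(m,i):\,Y_{m,i}>0}w_{m,i}\Big(1+\frac{Y_{m,i}}{b_{m,i}}\Big).$$

The function $\Psi+G$ is a sum of one term for each VNF. Fix $m$ and drop it from the subscripts. Its term is

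$$f(y)=\sum_{i:\,Y_i>0}w_i+\sum_{k,i}\pi_i(\beta_k)\,y_{k,i},\qquad \pi_i(\beta)=\frac{w_i}{b_i}+d_i^{in}+\beta d_i^{out}. \tag{7}$$

**Block Assignment.** Each unit price $\pi_i$ is an affine function of $\beta$. Consequently, it suffices to sort the flows by $\beta$ and give each datacenter a consecutive block.

---

**Algorithm 1:** Block Assignment in Slot $t$

1. For each VNF $m$:
   - Number the flows that use it $1,\dots,n$, so that $\beta_1\le\dots\le\beta_n$.
   - Set $D(0)=0$, and for $v=1,\dots,n$ compute
   $$D(v)=\min_{0\le u<v,\ i\in[I]}\Big\{D(u)+w_i+\sum_{k=u+1}^{v}\pi_i(\beta_k)\hat F_k\Big\}.$$
   - Trace the minimizers back from $D(n)$. For each block $u+1,\dots,v$, process its flows entirely in the chosen datacenter $i$.
2. Route each flow through the datacenters chosen for its VNFs, in chain order.

---

**Lemma 1.** *Algorithm 1 minimizes $\Psi+G$ over all routings, using $O(MIK^2)$ arithmetic operations.*

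Appendix A contains the proof.

## V. THE COMPLETE ONLINE ALGORITHM

The online algorithm chooses a routing and runs just enough instances to carry it. It uses neither its earlier decisions nor the values $\phi_j$.

---

**Algorithm 2:** The Memoryless Online Algorithm, *MOA*

In each slot $t$:

1. If $\theta^{(t)}\le1$, take the routing of Algorithm 1.
2. Otherwise, take a routing that minimizes $\Psi+C_T+C_E$.
3. Set $q_{m,i}=\lceil Y_{m,i}/b_{m,i}\rceil$ for all $m,i$.

---

*Fast MOA* is the variant that uses Algorithm 1 in every slot.

**Theorem 1.** *Both algorithms are deterministic, online and feasible. Fast MOA takes $O(MIK^2)$ arithmetic operations per slot. So does MOA when $\theta^{(t)}\le1$. In any other slot, MOA solves at most $2^{MI}$ linear programs of polynomial size.*

*Proof.* Only current data are used, and step 3 ensures (3). Lemma 1 covers step 1. For step 2, enumerate the sets $O\subseteq[M]\times[I]$. For each, minimize the affine function

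$$\sum_{(m,i)\in O}w_{m,i}(1+Y_{m,i}/b_{m,i})+C_T+C_E$$

over the routings with $Y=0$ outside $O$, if there are any. This function is at least $\Psi+C_T+C_E$, with equality when $O$ is the support of $Y$. The best routing found is therefore the required minimizer. □

**Competitive Analysis.** Fix a slot. A star marks the decision and costs of an offline optimum in that slot.

**Lemma 2.** *The counts in step 3 satisfy $C_R+C_D\le\sum_{m,i}w_{m,i}q_{m,i}\le\Psi(y)$. Moreover, $\Psi(y^*)\le2(1+\phi_1)C_R^*$.*

**Lemma 3.** *Every feasible decision satisfies $C_T\le G(y)\le C_T+\phi_2C_R$.*

**Lemma 4.** *Every routing satisfies $C_E\le\theta^{(t)}\phi_3C_R^*$.*

These estimates are proved in Appendices B, C and D.

**Theorem 2.** *(Final Competitive Ratio) On every instance and for every $\epsilon>0$, the total cost of MOA is at most*

$$(2+2\phi_1+\phi_2+\phi_3)\,P^*\ \le\ [\log(1+MI/\epsilon)+2]\,(2+\phi_1+\phi_2+\phi_3)\,P^*.$$

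*The total cost of Fast MOA is at most $(2+2\phi_1+\phi_2+\theta\phi_3)P^*$.*

*Proof.* In a slot that uses Algorithm 1, Lemmas 1–3 give

$$C_R+C_D+C_T\le\Psi(y)+G(y)\le\Psi(y^*)+G(y^*)\le(2+2\phi_1+\phi_2)C_R^*+C_T^*.$$

By Lemma 4, the delay adds at most $\phi_3C_R^*$ for MOA and at most $\theta\phi_3C_R^*$ for Fast MOA.

In a slot that uses step 2, Lemma 2 and the choice of routing give

$$C_R+C_D+C_T+C_E\le\Psi(y^*)+C_T^*+C_E^*\le(2+2\phi_1)C_R^*+C_T^*+C_E^*.$$

All four costs are nonnegative, so summing over the slots gives both ratios. Finally, the first factor in (1) is at least 2. □

**Remark.** The proof bounds $W=\sum_{m,i}w_{m,i}q_{m,i}+C_T+C_E$, which is at least the slot's cost whatever the previous decision was. Any feasible decision with no larger $W$ may therefore replace that of MOA. In particular, COA meets (1) once it is given a safeguard: use MOA's decision whenever COA's proposal is infeasible or has larger $W$.

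## VI. LIMITS OF THE ORIGINAL STATEMENT

### A. The Original Algorithm

**Theorem 3.** *For every $\epsilon>0$, COA has no finite competitive ratio on the instances with $T=M=K=1$, $I=3$, $\phi_1=\phi_2=\theta=1$ and $\phi_3=1/2$.*

Appendix E gives the instances. The relaxation buys a tiny fraction of a very large machine, and the rounding must then buy all of it. In [1], this cost is lost when the ceiling in equation (39) is omitted from the estimate (42). Our function $\Psi$ includes it as a fixed charge before a datacenter is chosen.

### B. Polynomial Time without Normalization

The coefficients in (5) are inversely proportional to the flow rates, whereas $\phi_3$ does not involve the rates. The comparison between them in [1, Appendix H] therefore also needs a lower bound on the rates. The following reduction shows that this difficulty is not specific to one algorithm.

**Theorem 4.** *Fix $\epsilon>0$. Suppose a deterministic polynomial-time algorithm achieves (1) on all instances, with $\theta$ and $\alpha$ unrestricted. Then set cover with $I$ sets has a polynomial-time $O(\log I)$-approximation, regardless of the number of elements.*

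The proof is in Appendix F. Nelson [14] shows that, for every constant $\gamma<1/2$, set cover with $I$ sets has no polynomial-time approximation within

$$O\Big(2^{(\log I)^{1-1/(\log\log I)^{\gamma}}}\Big)$$

unless SAT can be decided in subexponential time. For $\gamma=1/4$ this factor grows faster than $\log I$. Under the same assumption on SAT, the algorithm supposed in Theorem 4 does not exist.

## VII. CONCLUDING REMARKS

The competitive ratio asserted in [1] can be attained, without its logarithmic factor, by comparing with the offline optimum one slot at a time. When $\theta\le1$, sorting and a one-dimensional dynamic program suffice. These are worst-case statements in terms of the $\phi_j$, and we make no claim about performance on traffic traces. When deployment is much more expensive than running, $\phi_1$ is large and algorithms that use their history may do considerably better.

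## APPENDIX A
## PROOF OF LEMMA 1

*Proof.* Step 2 satisfies (2), because $\hat F_{k,m'}=\beta_{k,m}\hat F_{k,m}$ on each hop. It remains to show that, for each VNF, the algorithm minimizes $f$ in (7) subject to (2a).

By induction, $D(v)$ is the least cost of cutting $1,\dots,v$ into consecutive blocks and assigning a datacenter to each, when the fixed charge is paid once per block. The function $f$ pays it only once per datacenter used. Hence the returned assignment has $f\le D(n)$.

Now take any $y\ge0$ satisfying (2a), with $n\ge1$, and let $O=\{i:Y_i>0\}$. Move each flow $k$ entirely to the smallest index $i\in O$ that minimizes $\pi_i(\beta_k)$. Neither sum in (7) increases. The values of $\beta$ for which $i$ is selected are those satisfying

$$\pi_i(\beta)<\pi_j(\beta)\quad(j\in O,\ j<i),\qquad \pi_i(\beta)\le\pi_j(\beta)\quad(j\in O,\ j>i).$$

These are affine inequalities in one variable, so they define an interval. Each datacenter thus receives at most one consecutive block, and $D(n)\le f(y)$.

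With prefix sums, each of the $O(In^2)$ candidates in the recurrence takes constant time. Summing over the VNFs gives $O(MIK^2)$ operations, when only nonzero variables are output. □

## APPENDIX B
## PROOF OF LEMMA 2

*Proof.* The first claim follows from $\max\{0,q^{(t)}-q^{(t-1)}\}\le q^{(t)}$, together with $\lceil z\rceil\le1+z$ and $\lceil0\rceil=0$.

If $Y^*_{m,i}>0$, then (3) and integrality give both $1\le q^*_{m,i}$ and $Y^*_{m,i}/b_{m,i}\le q^*_{m,i}$. Since $w_{m,i}\le(1+\phi_1)c_{m,i}$,

$$\Psi(y^*)\le2\sum_{m,i}w_{m,i}q^*_{m,i}\le2(1+\phi_1)C_R^*.\qquad\square$$

## APPENDIX C
## PROOF OF LEMMA 3

*Proof.* We charge the rebate in (4) to the VNF that receives the traffic. By (2b), $x_{k,m,i,m',i}\le y_{k,m',i}$, and $m'$ has at most one predecessor in $p_k$. Therefore

$$0\le G(y)-C_T\le\sum_{m',i}(d_i^{in}+d_i^{out})Y_{m',i}\le\sum_{m',i}(d_i^{in}+d_i^{out})b_{m',i}q_{m',i}\le\phi_2C_R.\qquad\square$$

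## APPENDIX D
## PROOF OF LEMMA 4

*Proof.* By (2), the bracket in (5) is a sum of $|p_k|+1$ weighted averages of delays, each at most $L$. Apply (6), then (2a) for $y^*$, then the definition of $\phi_3$ and (3):

$$C_E\le L\sum_k a_k(|p_k|+1)=\theta^{(t)}\sum_{k,m,i}\frac{\alpha La_k}{R}\,y^*_{k,m,i}\le\theta^{(t)}\phi_3\sum_{m,i}\frac{c_{m,i}}{b_{m,i}}Y^*_{m,i}\le\theta^{(t)}\phi_3C_R^*.\qquad\square$$

## APPENDIX E
## PROOF OF THEOREM 3

*Proof.* Let $N\ge2$. Take one slot, one VNF, three datacenters and one flow with $F=2$ and $\beta=1$. The source, destination and datacenters are five distinct nodes at mutual delay 1, so we may take $\alpha=L=R=1$. Set

$$(b_1,c_1)=(b_2,c_2)=(2,1),\qquad (b_3,c_3)=(2N^2,N),$$

$$\delta_i=1,\qquad d_i^{in}=d_i^{out}=a=\frac1{4N}.$$

The parameters $\phi_j$ and $\theta$ have the stated values. Every routing has $C_T+C_E=3/(2N)<1$. One instance in datacenter 1 suffices, so $P^*\le3$.

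COA first solves the regularized problem [1, (11)]. Up to a constant in the objective, this is

$$\min\ \sum_i\big(c_iq_i+g(q_i)\big)\quad\text{subject to}\quad q_1+q_2+N^2q_3\ge1,\quad q\ge0,$$

where

$$g(q)=\frac{(q+\epsilon/3)\ln(1+3q/\epsilon)-q}{\ln(1+3/\epsilon)},\qquad g'(q)=\frac{\ln(1+3q/\epsilon)}{\ln(1+3/\epsilon)}.$$

The objective is strictly increasing in each coordinate, so the covering constraint is tight at an optimum. Also $0\le g'\le1$ on $[0,1]$.

Suppose $q_i>0$ for some $i\in\{1,2\}$. Set it to zero and add $q_i/N^2$ to $q_3$. This preserves feasibility, saves at least $q_i$, and costs at most $(N+1)q_i/N^2<q_i$. The optimum is therefore $(0,0,1/N^2)$.

The clustering step [1, Algorithm 2] forms a single cluster. Its buffer is datacenter 3, which has the least ratio $c_i/b_i$. Datacenters 1 and 2 have the integer value zero, so [1, Algorithm 3] excludes them from rounding and they receive no instance. Whatever the random choices, the output is either infeasible or runs an instance in datacenter 3. In the latter case its cost is at least $N\ge(N/3)P^*$. Since $N$ is arbitrary, the claim follows. □

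## APPENDIX F
## PROOF OF THEOREM 4

*Proof.* Let $S_1,\dots,S_I$ cover $[K]$, where we may assume $I\ge3$ and $K\ge2$. Let $\sigma\ge1$ be the size of a smallest cover. Create a datacenter for each set and a flow for each element, with its own source and destination. Put

$$T=M=1,\quad c_i=1,\quad b_i=K,\quad \delta_i=d_i^{in}=d_i^{out}=0,\quad F_k=\beta_k=1,\quad a_k=\frac1{2K^2}.$$

If $k\in S_i$, set $l_{s_k,i}=l_{i,z_k}=K$. Give every other pair of distinct nodes delay $K^2$. Then $\alpha=K$ is valid and $L=R=K^2$. Hence $\phi_1=\phi_2=0$ and $\phi_3=1/2$.

Run one instance for each set of a smallest cover, and send each flow to one of these sets that contains its element. Each flow has delay cost $1/K$, so $P^*\le\sigma+1\le2\sigma$.

Conversely, take a feasible decision of cost $Z$. Select the sets whose datacenters run an instance. There are at most $C_R$ of them. If an element is left uncovered, its flow uses only links of delay $K^2$ and contributes exactly 1 to $C_E$. Adding one set for each such element gives a cover of size at most $Z$.

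The supposed algorithm thus yields, in polynomial time, a cover of size at most

$$\Gamma P^*\le5\,[\log(1+I/\epsilon)+2]\,\sigma.\qquad\square$$
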